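# A Short Proof of the Swap Regret Bound for Corrupted Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a corrupted game, players may depart from the strategies that a prescribed algorithm suggests, and the utilities they observe may be perturbed. Tsuchiya, Ito, and Luo (2025) showed that multi-player general-sum games admit dynamics whose swap regret is logarithmic without corruption and grows with the square root of the opponents' deviations. We give a short, self-contained proof of this guarantee, using a regret matching rule with explicit weights. A single potential inequality bounds the rule's swap regret and shows that its squared path length is logarithmic against *every* utility sequence. The players can therefore be analyzed one at a time. The proof uses no regularized optimization, local norms, Markov chain stability condition, or cancellation between the regrets of different players. The resulting bound also has a better dependence on the number of players and on the corruption.

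## 1 Introduction

When all players of a repeated game have small swap regret, their average joint play is an approximate correlated equilibrium (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). Against arbitrary opponents, the best possible regret after $T$ rounds grows as $\sqrt T$. Players who all run a suitable optimistic algorithm can do much better, because each sees slowly changing utilities (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015). In this *honest regime*, Anagnostides et al. (2022) obtained swap regret $O(nm^{5/2}\log T)$ for $n$ players with at most $m$ actions each.

Tsuchiya et al. (2025) asked how much of this speedup survives when each player $i$ departs from the algorithm by a total amount $\widehat C_i$. Their main theorem for general-sum games (Theorem 2 of the arXiv version, formalized there as Theorem 9) asserts that there are dynamics, unaware of the corruption levels, under which the swap regret of player $i$ is of order at most

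$$
nm^{5/2}\log T+\min\Big\{\sqrt{\widehat S\,(nm^2+m^{5/2})\log T},\ m\sqrt{T\log T}\Big\}+\widehat C_i,
\qquad \widehat S=\sum_j\widehat C_j. \tag{1}
$$

They also extend the result to corrupted utility observations.

Their proof has several layers. The reduction of Blum and Mansour (2007) creates one learner per action. Each learner runs optimistic follow-the-regularized-leader (OFTRL) with the log-barrier and its own adaptive learning rate. Its regret is bounded in local norms, which requires a separate stability analysis of the Markov chain formed by the learners (their Lemmas 17 and 22). Finally, the regret inequalities of all players are combined to control the movement of the strategies.

**Our contributions.** We prove the following strengthening of (1) from two elementary lemmas.

**Theorem 1** (Informal version of Theorem 4). *There are learning dynamics, using no knowledge of $n$, $T$, or the corruption levels, under which the swap regret of each player $i$ is of order at most*

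$$
\sqrt n\,m^{5/2}\log T+m\sqrt{\min\{\widehat S,T\}\log T}+\widehat C_i .
$$

*Corrupting the observations of player $i$ by a total amount $\widetilde C_i$ adds $O(\widetilde C_i)$ if regret is measured with the true utilities, and $O(m\sqrt{\widetilde C_i\log T})$ if it is measured with the observed ones.*

**Table 1:** Swap regret of player $i$, up to constants, when only strategies are corrupted. Later results for the honest regime are discussed below.

| References | Honest | Corrupted |
|---|---|---|
| Chen and Peng (2020) | $\sqrt n(m\log m)^{3/4}T^{1/4}$ | $\sqrt{mT\log m}+\widehat C_i$ |
| Anagnostides et al. (2022) | $nm^{5/2}\log T$ | $nm^{5/2}\log T+\sqrt{mT\log m}+\widehat C_i$ |
| Tsuchiya et al. (2025) | $nm^{5/2}\log T$ | the bound (1) |
| **This work** (Theorem 4, Corollary 7) | $\sqrt n\,m^{5/2}\log\min\{T,nm\}$ | $\sqrt n\,m^{5/2}\log T+m\sqrt{\min\{\widehat S,T\}\log T}+\widehat C_i$ |

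The simplification comes from breaking the circular step in the usual argument, where each player moves slowly because the others do. Our potential depends on the regrets only after division by a scale $\lambda$, and $\lambda^2$ accumulates the squared prediction errors. Each squared error is then charged in proportion to $1/\lambda^2$, so the charges sum to a logarithm whatever the utilities are. As a result, the suggested strategies move slowly under any amount of corruption. The theorem follows by substituting this fact into a single player's regret bound.

The statement we reprove is the existence of dynamics with the guarantee (1). Our dynamics differ from those of Tsuchiya et al. (2025), and we make no new claim about their particular algorithm. Like theirs, ours are deterministic, efficient, and strongly uncoupled: a player uses only its own observations. Their zero-sum upper bound and their lower bounds already have short proofs, and we do not revisit them.

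**Related work and sources of ideas.** Playing a stationary distribution to cancel the first-order change of a potential is classical regret matching (Hart and Mas-Colell, 2000; Cesa-Bianchi and Lugosi, 2003). Tuning a scale by past prediction errors is also standard (Rakhlin and Sridharan, 2013; Tsuchiya et al., 2025). Chen and Peng (2020) and Anagnostides et al. (2022) used the Markov chain tree theorem to control the movement of stationary distributions, as we do.

The closest work in technique is Soleymani and Piliouras (2026), on constant *external* regret in the honest regime. Three of our ingredients are theirs:

- adding the prediction to the weights, outside the argument of the potential;
- a potential that is reciprocal on negative regrets;
- saving a factor $\sqrt n$ through independence of the players, which they express with the Hellinger distance and we express with a variance.

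What we add is the weight formula (4), whose potential is quadratic on positive regrets, and the observation that an adaptive scale then makes the path-length bound unconditional.

Several recent papers study swap regret in self-play. Tsuchiya et al. (2026) obtain scale-invariant bounds. Tsuchiya (2026) obtains a sublogarithmic bound for OFTRL and avoids local norms through a global sensitivity bound for stationary distributions. Pollatos and Marchesi (2026) use sensitivity bounds of this kind for linear swap regret, again with cancellation across players. Mai (2026) obtains swap regret independent of $T$, so we claim no priority for horizon independence and no record in the honest regime. We know of no earlier proof of (1) that dispenses with OFTRL or with the cancellation across players.

## 2 Preliminaries

**Notation and conventions.** Let $[n]=\{1,\dots,n\}$, and let $\Delta_d$ be the set of probability vectors on $[d]$. Put $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. These operations and the logarithm act on matrices entrywise, and $\|\cdot\|_F$ is the Frobenius norm. We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$. Throughout, $T\ge2$.

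### 2.1 Multi-player general-sum games and swap regret

There are $n\ge2$ players. Player $i$ has action set $[m_i]$ and utility function $u_i:\prod_j[m_j]\to[-1,1]$, and $m=\max_i m_i$. In round $t$, each player $i$ plays some $x_i^{(t)}\in\Delta_{m_i}$. Its utility vector has entries $u_i^{(t)}(a)=\mathbb E[u_i(a,a_{-i})]$, where the actions $a_j\sim x_j^{(t)}$ are independent.

For a sequence $x$ of strategies and a sequence $u$ of utility vectors, the swap regret is

$$
\mathsf{SwapReg}^T_{x,u}=\max_M\sum_{t=1}^T\langle x^{(t)},Mu^{(t)}-u^{(t)}\rangle
=\sum_a\max_b\sum_{t=1}^T x^{(t)}(a)\big(u^{(t)}(b)-u^{(t)}(a)\big), \tag{2}
$$

where $M$ ranges over row-stochastic matrices. Under the distribution $\frac1T\sum_t\bigotimes_jx_j^{(t)}$, the most that player $i$ can gain by relabeling its recommended actions is $\mathsf{SwapReg}^T_{x_i,u_i}/T$. This distribution is thus an approximate correlated equilibrium with error $\max_i\mathsf{SwapReg}^T_{x_i,u_i}/T$.

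### 2.2 Stationary distributions

For a $d\times d$ matrix $W$ with positive entries, let $\pi(W)$ be the unique $x\in\Delta_d$ satisfying

$$
x(a)\sum_bW(a,b)=\sum_bx(b)W(b,a)\qquad\text{for all }a\in[d]. \tag{3}
$$

This is the stationary distribution of the irreducible Markov chain with transition rates $W$. A *tree rooted at $a$* is a set of $d-1$ directed edges on $[d]$, one leaving each vertex other than $a$, such that every vertex has a path to $a$. We include the standard proof of the following classical fact.

**Theorem 2** (Markov chain tree theorem; see Anantharam and Tsoucas, 1989). *Draw a rooted tree $\tau$ with probability proportional to $\prod_{e\in\tau}W(e)$. Then its root has distribution $\pi(W)$.*

*Proof.* Let $x(a)$ be the total weight of the trees rooted at $a$. Consider the maps $[d]\to[d]$ whose graph has exactly one cycle, possibly a loop, and whose cycle contains $a$. Deleting the edge that leaves $a$ shows that their total weight is the left side of (3). Deleting the cycle edge that enters $a$ shows that it is also the right side. ∎

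## 3 Honest and Corrupted Regimes

We use the model of Tsuchiya et al. (2025). In round $t$, the prescribed algorithm suggests $\widehat x_i^{(t)}\in\Delta_{m_i}$ to player $i$. The player plays an arbitrary $x_i^{(t)}\in\Delta_{m_i}$, and the algorithm then receives a vector $\widetilde u_i^{(t)}\in[-1,1]^{m_i}$ in place of $u_i^{(t)}$.

**Definition 1** (Corrupted regime). The corruption levels are $\{(\widehat C_i,\widetilde C_i)\}_{i\in[n]}$ if, for every $i$,

$$
\sum_{t=1}^T\|x_i^{(t)}-\widehat x_i^{(t)}\|_1\le\widehat C_i,
\qquad
\sum_{t=1}^T\|u_i^{(t)}-\widetilde u_i^{(t)}\|_\infty\le\widetilde C_i .
$$

We write $C_i=2\widehat C_i+2\widetilde C_i$, $\widehat S=\sum_i\widehat C_i$, and $\widetilde S=\sum_i\widetilde C_i$. The honest regime is the case $\widehat S=\widetilde S=0$.

All our bounds hold for each realized sequence, so the corruption may be adaptive. The range $[-1,1]$ for observations is a normalization, and any other constant range is handled by rescaling. For regret against the true utilities no range restriction is needed, since clipping an observation to $[-1,1]$ can only reduce its corruption.

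Depending on whether rewards come from the true or the observed utilities, the quantity of interest is $\mathsf{SwapReg}^T_{x_i,u_i}$ or $\mathsf{SwapReg}^T_{x_i,\widetilde u_i}$. Both reduce to the regret that the algorithm sees.

**Proposition 3.** *For every player $i$,*

$$
\mathsf{SwapReg}^T_{x_i,\widetilde u_i}\le\mathsf{SwapReg}^T_{\widehat x_i,\widetilde u_i}+2\widehat C_i,
\qquad
\mathsf{SwapReg}^T_{x_i,u_i}\le\mathsf{SwapReg}^T_{\widehat x_i,\widetilde u_i}+C_i .
$$

*Proof.* The bilinear form $\langle x,Mu-u\rangle$ is at most $2\|x\|_1\|u\|_\infty$ in absolute value. Hence replacing $\widehat x_i$ by $x_i$ costs at most $2\widehat C_i$, and then replacing $\widetilde u_i$ by $u_i$ costs at most $2\widetilde C_i$. ∎

## 4 Corrupted Learning Dynamics in Multi-player General-sum Games

### 4.1 Learning dynamics

Each player $i$ runs the following algorithm with $d=m_i$. We omit the player index.

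> **Algorithm 1.** Start with $\lambda^{(0)}=16$ and $R^{(0)}=r^{(0)}=0\in\mathbb R^{d\times d}$. In round $t=1,2,\dots$:
>
> 1. Suggest $\widehat x^{(t)}=\pi(W^{(t)})$, where, entrywise,
> $$W^{(t)}=\frac{\lambda^{(t-1)}+R^{(t-1)}_++4r^{(t-1)}}{\big(\lambda^{(t-1)}+R^{(t-1)}_-\big)^2}. \tag{4}$$
> 2. Observe $\widetilde u^{(t)}$ and set $r^{(t)}(a,b)=\widehat x^{(t)}(a)\big(\widetilde u^{(t)}(b)-\widetilde u^{(t)}(a)\big)$.
> 3. Set $R^{(t)}=R^{(t-1)}+r^{(t)}$ and $\lambda^{(t)}=\sqrt{(\lambda^{(t-1)})^2+\|r^{(t)}-r^{(t-1)}\|_F^2/d^2}$.

The entries of $r^{(t-1)}$ lie in $[-2,2]$, so the numerator in (4) is at least $\lambda^{(t-1)}/2>0$. A round costs $O(d^2)$ arithmetic operations, one square root, and one solution of the linear system (3).

### 4.2 Swap regret bounds and analysis

**Theorem 4** (Swap regret upper bounds). *Let Algorithm 1 be the prescribed algorithm of every player, and put $K_i=\min\{\widetilde C_i+\sum_{j\ne i}\widehat C_j,\ T\}$. In the corrupted regime, every player $i$ satisfies*

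$$
\begin{aligned}
\mathsf{SwapReg}^T_{x_i,u_i}&\lesssim\sqrt n\,m^{5/2}\log T+m\sqrt{K_i\log T}+C_i,\\
\mathsf{SwapReg}^T_{x_i,\widetilde u_i}&\lesssim\sqrt n\,m^{5/2}\log T+m\sqrt{K_i\log T}+\widehat C_i .
\end{aligned}
$$

If $\widetilde C_i=0$, then $K_i\le\min\{\widehat S,T\}$, and (1) follows term by term. For general $\widetilde C_i$, the inequality $m\sqrt{\widetilde C_i\log T}\le m^2\log T+\widetilde C_i$ turns the first bound into the form stated in Theorem 1. In particular, (1) remains valid with $C_i$ in place of $\widehat C_i$. The second bound depends on $\widetilde C_i$ only through a square root. Neither bound depends on the corruption of the other players' observations.

The analysis is expressed through the relative growth of the scale. For one run of Algorithm 1, define

$$
\delta^{(t)}=\Big(\frac{\lambda^{(t)}}{\lambda^{(t-1)}}\Big)^2-1=\frac{\|r^{(t)}-r^{(t-1)}\|_F^2}{(d\lambda^{(t-1)})^2},
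\qquad
L=1+\sum_{t=1}^T\delta^{(t)} .
$$

Each round increases $\lambda^2$ by at most $16$, so $\delta^{(t)}\in[0,1]$. Therefore $\delta^{(t)}\le2\log(1+\delta^{(t)})$, and telescoping gives

$$
L\le1+4\log(\lambda^{(T)}/16)\le1+2\log(1+T). \tag{5}
$$

The first lemma concerns a single player and does not involve the game.

**Lemma 5** (Regret and movement). *For every sequence $\widetilde u^{(1)},\dots,\widetilde u^{(T)}\in[-1,1]^d$, Algorithm 1 satisfies*

$$
\mathsf{SwapReg}^T_{\widehat x,\widetilde u}\le\lambda^{(T)}\sqrt{10\,d^3L},
\qquad
\sum_{t=1}^T\|\log W^{(t+1)}-\log W^{(t)}\|_F^2\le252\,d^2L .
$$

*Proof.* We use the potential $\Phi^{(t)}=\sum_{a,b}f\big(\lambda^{(t)},R^{(t)}(a,b)\big)$, where

$$
f(\lambda,R)=
\begin{cases}
\lambda/(\lambda-R), & R\le0,\\
1+R/\lambda+R^2/(2\lambda^2), & R\ge0.
\end{cases}
$$

The function $f$ is continuously differentiable, and on each branch one checks that

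$$
f\ge\frac{R_+^2}{2\lambda^2},\qquad
\partial_\lambda f\le\frac1\lambda,\qquad
\partial_Rf=\frac{\lambda+R_+}{(\lambda+R_-)^2},\qquad
\partial_R^2f\le\frac2{(\lambda+R_-)^2}. \tag{6}
$$

Fix a round $t$ and an entry $(a,b)$. Write $(\lambda,R,r)$ for the scalars $\big(\lambda^{(t-1)},R^{(t-1)}(a,b),r^{(t-1)}(a,b)\big)$, and $(\lambda',R',r')$ for their values after round $t$. Put

$$
D=\lambda+R_-,\qquad q=q^{(t)}(a,b)=r'/D .
$$

Since $|R'-R|=|r'|\le2$ and $D\ge16$,

$$
\lambda+\xi_-\ge\tfrac78D\qquad\text{for every }\xi\text{ between }R\text{ and }R'. \tag{7}
$$

*The potential inequality.* By (6) and (7), $\partial_R^2f(\lambda,\cdot)\le4/D^2$ between $R$ and $R'$. Taylor's theorem and (4) give

$$
\begin{aligned}
f(\lambda,R')-f(\lambda,R)
&\le\frac{(\lambda+R_+)r'+2r'^2}{D^2}
=W^{(t)}(a,b)\,r'+\frac{2r'^2-4rr'}{D^2}\\
&\le W^{(t)}(a,b)\,r'+\frac{4(r'-r)^2}{\lambda^2}-q^2 .
\end{aligned}
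$$

The last step uses $2r'^2-4rr'=4(r'-r)^2-r'^2-(r'-2r)^2$ and $D\ge\lambda$. By (6), changing the scale costs

$$
f(\lambda',R')-f(\lambda,R')\le\log(\lambda'/\lambda)\le\delta^{(t)}.
$$

Add these two inequalities and sum over $(a,b)$. The sum $\sum_{a,b}W^{(t)}(a,b)\,r^{(t)}(a,b)$ vanishes, because (3) says that the coefficient of each $\widetilde u^{(t)}(a)$ in it is zero. Thus $\Phi^{(t)}-\Phi^{(t-1)}\le5d^2\delta^{(t)}-\|q^{(t)}\|_F^2$. Since $\Phi^{(0)}=d^2$,

$$
\Phi^{(T)}+\sum_{t=1}^T\|q^{(t)}\|_F^2\le5d^2L. \tag{8}
$$

Both terms on the left are nonnegative. The first controls the regret, and the second controls the movement.

*Regret.* By (2), Cauchy–Schwarz, (6), and (8),

$$
\mathsf{SwapReg}^T_{\widehat x,\widetilde u}=\sum_a\max_bR^{(T)}(a,b)
\le\sqrt d\,\|R_+^{(T)}\|_F
\le\lambda^{(T)}\sqrt{2d\,\Phi^{(T)}}
\le\lambda^{(T)}\sqrt{10\,d^3L}.
$$

*Movement.* The logarithm of the weight (4) is

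$$
\psi(\lambda,R,r)=\log(\lambda+R_++4r)-2\log(\lambda+R_-).
$$

Move from $(\lambda,R,r)$ to $(\lambda',R',r')$ one coordinate at a time. Along the way, the argument of the first logarithm is at least $\lambda/2$ and that of the second is at least $\lambda$. Hence $|\partial_\lambda\psi|\le2/\lambda$ and $|\partial_r\psi|\le8/\lambda$. When the middle coordinate equals $\xi\ne0$, only one of the two logarithms varies with it, and $|\partial_R\psi|\le2/(\lambda+\xi_-)\le3/D$ by (7). Since $\lambda'-\lambda\le\lambda\delta^{(t)}/2$,

$$
|\psi(\lambda',R',r')-\psi(\lambda,R,r)|\le\delta^{(t)}+8|r'-r|/\lambda+3|q| .
$$

Taking Frobenius norms and using $\delta^{(t)}\le\sqrt{\delta^{(t)}}$, we obtain

$$
\|\log W^{(t+1)}-\log W^{(t)}\|_F^2
\le\Big(9d\sqrt{\delta^{(t)}}+3\|q^{(t)}\|_F\Big)^2
\le162\,d^2\delta^{(t)}+18\|q^{(t)}\|_F^2 .
$$

By (8), the sum over $t$ is at most $(162+90)d^2L$. ∎

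The second lemma converts movement of the weights into movement of the joint play. It does not require the two sets of weights to be close.

**Lemma 6** (Sensitivity of joint play). *For $j\in[n]$, let $W_j$ and $W_j'$ be $m_j\times m_j$ matrices with positive entries. Then*

$$
\Big\|\bigotimes_j\pi(W_j')-\bigotimes_j\pi(W_j)\Big\|_1^2\le m\sum_j\|\log W_j'-\log W_j\|_F^2 .
$$

*Proof.* Put $H_j=\log W_j'-\log W_j$. For $s\in[0,1]$, let $\mu_s$ be the law of independent rooted trees $\tau=(\tau_1,\dots,\tau_n)$, where $\tau_j$ has probability proportional to $\prod_{e\in\tau_j}W_j(e)\exp(sH_j(e))$. Let $Z_j=\sum_{e\in\tau_j}H_j(e)$ and $Z=\sum_jZ_j$. Each tree has fewer than $m$ edges, so $Z_j^2\le m\|H_j\|_F^2$ by Cauchy–Schwarz.

Differentiating gives $\partial_s\mu_s(\tau)=\mu_s(\tau)\big(Z(\tau)-\mathbb E_{\mu_s}Z\big)$. By Jensen's inequality and independence,

$$
\|\partial_s\mu_s\|_1^2\le\operatorname{Var}_{\mu_s}Z=\sum_j\operatorname{Var}_{\mu_s}Z_j\le m\sum_j\|H_j\|_F^2 .
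$$

Integrating over $s$ gives the same bound for $\|\mu_1-\mu_0\|_1^2$. Passing from the trees to their roots cannot increase the $\ell_1$ distance, and Theorem 2 identifies the laws of the roots. ∎

It remains to bound the final scale of each player.

*Proof of Theorem 4.* Restore the player indices, and let $\Lambda=\max_jL_j$ and $\sigma^{(t)}=\bigotimes_j\widehat x_j^{(t)}$. Whatever the corruption, Lemmas 5 and 6 give

$$
P:=\sum_{t=2}^T\|\sigma^{(t)}-\sigma^{(t-1)}\|_1^2\le252\,nm^3\Lambda. \tag{9}
$$

Fix a player $i$. Let $\widehat u_i^{(t)}$ be its utility vector against the suggested strategies $(\widehat x_j^{(t)})_{j\neq i}$, and put $\varepsilon^{(t)}=\|\widetilde u_i^{(t)}-\widehat u_i^{(t)}\|_\infty\le2$. Replacing the opponents' strategies one at a time shows that

$$
\varepsilon^{(t)}\le\|\widetilde u_i^{(t)}-u_i^{(t)}\|_\infty+\sum_{j\ne i}\|x_j^{(t)}-\widehat x_j^{(t)}\|_1 .
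$$

These two bounds on $\varepsilon^{(t)}$ imply $\sum_t(\varepsilon^{(t)})^2\le4K_i$.

The strategy $\widehat x_i^{(t)}$ is a marginal of $\sigma^{(t)}$, and each entry of $\widehat u_i^{(t)}$ is the expectation under $\sigma^{(t)}$ of a fixed function with values in $[-1,1]$. The definition of $r_i^{(t)}$ therefore gives, for $t\ge2$,

$$
\begin{aligned}
\|r_i^{(t)}-r_i^{(t-1)}\|_F
&\le2\sqrt{m_i}\,\Big(\|\widehat x_i^{(t)}-\widehat x_i^{(t-1)}\|_1+\|\widetilde u_i^{(t)}-\widetilde u_i^{(t-1)}\|_\infty\Big)\\
&\le2\sqrt{m_i}\,\Big(2\|\sigma^{(t)}-\sigma^{(t-1)}\|_1+\varepsilon^{(t)}+\varepsilon^{(t-1)}\Big).
\end{aligned}
$$

Also $\|r_i^{(1)}\|_F\le2\sqrt{m_i}$. Squaring, summing over $t$, and using (9),

$$
m_i(\lambda_i^{(T)})^2=256\,m_i+\frac1{m_i}\sum_{t=1}^T\|r_i^{(t)}-r_i^{(t-1)}\|_F^2
\lesssim m_i+P+K_i\lesssim nm^3\Lambda+K_i. \tag{10}
$$

Substituting this into the regret bound of Lemma 5 yields

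$$
\mathsf{SwapReg}^T_{\widehat x_i,\widetilde u_i}
\lesssim m_i\sqrt{(nm^3\Lambda+K_i)\Lambda}
\le\sqrt n\,m^{5/2}\Lambda+m\sqrt{K_i\Lambda}. \tag{11}
$$

By (5), $\Lambda\lesssim\log T$. Proposition 3 now gives both claims. ∎

The same inequalities also remove the horizon from the logarithms.

**Corollary 7.** *Theorem 4 remains true with each $\log T$ replaced by $\log(nm+\widehat S+\widetilde S)$. In particular, the swap regret in the honest regime is $O(\sqrt n\,m^{5/2}\log(nm))$ for all $T$.*

*Proof.* Apply (5) and (10) to a player $j$ with $L_j=\Lambda$. Since $\Lambda\ge1$, this gives

$$
\Lambda\le O(1)+2\log\Lambda+2\log(nm^3+\widehat S+\widetilde S).
$$

As $2\log\Lambda\le\Lambda/2+1$, it follows that $\Lambda\lesssim\log(nm+\widehat S+\widetilde S)$. Now use (11) and Proposition 3. ∎

## 5 Conclusion and Future Work

The swap regret guarantee for corrupted games follows from the one-player inequality (8) and a variance bound for random trees. Corruption needs no special treatment, because the path length of the suggested play is bounded before any assumption on the observations is used.

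Two losses in (1) remain in our bound: the factor $m^{5/2}$ in the leading term, and the worst-case rate $m\sqrt{T\log T}$ in place of $\sqrt{mT\log m}$. It would be interesting to reduce either with an equally short argument.

## References

- Anagnostides, I., Farina, G., Kroer, C., Lee, C.-W., Luo, H., and Sandholm, T. (2022). Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. *NeurIPS* 35, 3292–3304.
- Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8(2), 189–192.
- Blum, A. and Mansour, Y. (2007). From external to internal regret. *JMLR* 8, 1307–1324.
- Cesa-Bianchi, N. and Lugosi, G. (2003). Potential-based algorithms in on-line prediction and game theory. *Machine Learning* 51, 239–261.
- Chen, X. and Peng, B. (2020). Hedging in games: Faster convergence of external and swap regrets. *NeurIPS* 33, 18990–18999.
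- Foster, D. P. and Vohra, R. V. (1997). Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21, 40–55.
- Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68(5), 1127–1150.
- Mai, T. (2026). Preprint on constant swap regret in general-sum games, as cited in Pollatos and Marchesi (2026, Section 1).
- Pollatos, V. and Marchesi, A. (2026). Breaking the square-root barrier for linear swap regret in polyhedral games. arXiv:2611.33081.
- Rakhlin, A. and Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. *NeurIPS* 26, 3066–3074.
- Soleymani, A. and Piliouras, G. (2026). Multiplicative optimism for constant regret in games. arXiv:2609.21976.
- Syrgkanis, V., Agarwal, A., Luo, H., and Schapire, R. E. (2015). Fast convergence of regularized learning in games. *NeurIPS* 28, 2989–2997.
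- Tsuchiya, T. (2026). Sublogarithmic swap regret in multiplayer general-sum games via hybrid regularization. Preprint.
- Tsuchiya, T., Ito, S., and Luo, H. (2025). Corrupted learning dynamics in games. *COLT*, PMLR 291, 5506–5552. arXiv:2412.07120.
- Tsuchiya, T., Luo, H., and Ito, S. (2026). Scale-invariant fast convergence in games. arXiv:2602.11857.
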